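# The Optimal Exponent for Approximating Fair Resource Allocation Is Quadratic

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the allocation of unit-size resources with different costs to tasks with different demands. The objective is to minimize the largest ratio between the cost of a task and the cost it would incur in isolation. Mukherjee et al. gave a $2+O(\epsilon)$ approximation for this problem, and we determine how far that result can be improved. Under the Exponential Time Hypothesis, no deterministic algorithm achieves ratio $1+\epsilon$ in time $2^{o(\epsilon^{-2}/\log(1/\epsilon))}$ times a polynomial, even when costs are written in unary. We match this up to logarithmic factors in the exponent, with an algorithm that runs in time $2^{O(\epsilon^{-2}\log^5(1/\epsilon))}$ times a polynomial. Under the same hypothesis, fair allocation is therefore harder to approximate than makespan scheduling on related machines, where the exponent is nearly linear in $1/\epsilon$.**

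***Keywords*—Resource allocation, Approximation scheme, Lower bound, Exponential Time Hypothesis**

## I. Introduction

A task that has a pool of resources to itself takes the cheapest ones. When tasks compete, as the tenants of a data center do, some of them have to pay more. Mukherjee et al. [13] proposed to distribute this increase by minimizing the largest factor by which the cost of any task grows. For unit-size resources, they proved strong NP-hardness and gave a $2+O(\epsilon)$ approximation, which is tight for their linear program.

We ask what it takes to reach the ratio $1+\epsilon$. For the classical makespan problems, the required time is exponential in roughly $1/\epsilon$. We show that for fair allocation, assuming the Exponential Time Hypothesis, it is exponential in roughly $1/\epsilon^2$. The cause is the heterogeneity of the tasks. Each distinct demand contributes about $1/\epsilon$ to the exponent, until there are about $1/\epsilon$ distinct demands.

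### A. Problem Definition and System Model

There are $m$ tasks, and task $j$ has a positive integer demand $D_j$. Resources are listed individually, and each has unit size and a positive integer cost. An allocation gives $D_j$ resources to every task $j$ and uses no resource twice. We assume that enough resources exist, and we keep only the $n=\sum_jD_j$ cheapest.

The *isolation cost* $I_j$ is the total cost of the $D_j$ cheapest resources. If task $j$ pays $C_j$, the *value* of the allocation is $\max_j C_j/I_j$. The least possible value is OPT.

We write poly for a polynomial in the input length whose degree does not depend on $\epsilon$. Logarithms are binary. We use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma [7]: for some $\delta>0$, no deterministic algorithm decides 3-SAT with $\mu$ clauses in time $O(2^{\delta\mu})$.

### B. Related Work

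The problem is a special case of makespan scheduling on related machines with cardinality constraints, where task $j$ is a machine of speed $I_j$ and capacity $D_j$. The best published ratio that we know for it is that of [13], whose rounding follows Shmoys and Tardos [14]. Chen et al. [2] give an efficient approximation scheme for capacitated machines of equal speed. Chakrabarty et al. [1] give a quasi-polynomial scheme for the covering version with unequal speeds.

Without cardinality constraints, related machines admit a scheme with exponent $O(\epsilon^{-1}\log^4(1/\epsilon))$ [9]. Jansen [8] recently reduced this to $O(\epsilon^{-1}\log(1/\epsilon))$. Chen, Jansen and Zhang [3] show that ETH excludes the exponent $(1/\epsilon)^{1-\delta}$ on identical machines. Tasks of equal demand behave like identical machines, and this is the strongest earlier lower bound that we know for fair allocation.

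Our reduction borrows three devices:

- two versions of each item, from the reduction to 4-Partition [5];
- induction over linearly encoded indices [3];
- repeated doubling, which is standard in lower bounds for integer programs (see, e.g., [11]).

Our algorithm uses dual approximation and dynamic programming over scales [6], the rounding of [14], and the pigeonhole arguments of [4], [9]. The new ingredients are the transfer of large counters between tasks of different demands (Section III), and an exchange argument that limits this transfer when demands are large (Section IV).

### C. Our Contributions

All results concern unit-size resources and deterministic algorithms.

1) Under ETH, no $(1+\epsilon)$-approximation runs in time $2^{o(\epsilon^{-2}/\log(1/\epsilon))}\,\mathrm{poly}$.

2) More generally, fix $0<\alpha\le1$. Under ETH, time $2^{o(\epsilon^{-1-\alpha}/\log(1/\epsilon))}\,\mathrm{poly}$ is impossible even when all demands are at most $\epsilon^{-\alpha}$ (Theorem 6).

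3) With $q$ distinct demands, a $(1+\epsilon)$-approximation can be found in time $2^{O(\min\{q,1/\epsilon\}\,\epsilon^{-1}\log^5(1/\epsilon))}\,\mathrm{poly}$ (Theorem 12). Hence both lower bounds are tight up to logarithmic factors in the exponent.

### D. Organization of the Paper

Section II turns a formula into a long and narrow system of equations. Section III encodes this system as an allocation instance and proves the lower bound. Section IV establishes the structure that the algorithm of Section V needs. Section VI concludes.

## II. From 3-SAT to Layered Systems

*Definition 1:* Let $Q\ge2$ and $U$ be positive integers. A *layered system* of length $\nu$ is a system $Ax=b$ in integer unknowns $0\le x_e\le U$, where $A$ is a nonnegative integer matrix and $b$ is an integer vector. Its rows and its columns are divided into layers $1,\dots,\nu$ so that the following hold.

- **S1.** Every layer has at most $Q$ rows and at most $Q$ columns. Every column sum is at most $Q$.
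- **S2.** A column $e$ of layer $\tau$ has nonzero entries only in rows of layers $\tau-1$ and $\tau$. Its entries in layer $\tau-1$ sum to $p_e\in\{0,1\}$.
- **S3.** The columns of a layer form pairs $\{e,\bar e\}$ with equal column sums and $p_e=p_{\bar e}$. For each pair, the layer contains the *pair row* $x_e+x_{\bar e}=U$.

All other rows are called *ordinary*.

*Lemma 2:* For every integer $w\ge1$ there is a $Q$ with the following property. A 3-CNF formula with $\mu$ clauses can be transformed in polynomial time into a layered system of length $O(\mu\log\mu)$, with $U=2^{\lceil3\mu/w\rceil}$, that is solvable if and only if the formula is satisfiable.

*Proof:* We first verify the formula by a program with three stacks and three one-bit cells. We may assume that every clause has exactly three literals.

1) For each clause, load the cells with three guessed bits, not all zero, and push them onto stack 0. These are the claimed values of its literals.

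2) Sort the entries by the index of their variable. For each binary digit of the index, starting with the least significant, move every entry of stack 0 through a cell to stack 1 or stack 2, according to that digit. Then move all of stack 2, followed by all of stack 1, back to stack 0. Each pass is a stable partition, so this is radix sort.

3) Pop the entries alternately into two cells. Whenever consecutive entries belong to the same variable, test that they are equal or complementary, as the signs of their literals require.

Some guess passes all tests exactly when the formula is satisfiable. There are $O(\mu\log\mu)$ operations, and their sequence does not depend on the guessed bits.

Divide each stack into $w$ ranges of $\lceil3\mu/w\rceil$ positions, and store each range as a binary number in a register. The stack heights are known in advance, so each push or pop affects a known register.

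Create one layer per operation, with unknowns for all registers and cells before and after it. In the following equations, primes denote values after the operation, and $s,s_i$ are slack unknowns.

- A push is $r'=2r+z$.
- A pop is $r=2r'+z'$ together with $z'+s=1$.
- A load is $z_i'+s_i=1$ for $i=1,2,3$, together with $z_1'+z_2'+z_3'=1+s$.
- A test is $z_1=z_2$ or $z_1+z_2=1$.

Unaffected values are copied, and the initial values are zero. The values after operation $\tau$ are equated with those before operation $\tau+1$, and these equations are placed in layer $\tau$.

Finally, give each unknown $x_e$ a partner $x_{\bar e}$ and add their pair row. Remove negative coefficients by substituting $U-x_{\bar e}$ for $x_e$. For every ordinary row $i$, add to its layer the implied row $\sum_eA_{ie}x_{\bar e}=U\sum_eA_{ie}-b_i$. This symmetry gives S3. Properties S1 and S2 hold with $Q=O(w)$. ■

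## III. Lower Bound on the Running Time

We encode a layered system of length $HL$, where $1\le L\le H$, in an instance with $1/\epsilon=O(H)$ for fixed $Q$. Informally, tasks of one demand have enough precision to simulate $H$ layers. We use $L$ demands whose isolation costs grow geometrically. The numbers of resources that one group of tasks leaves to the next carry the contents of the registers.

### A. Description of the Instance

Define
$$\beta=30Q^2,\quad \Gamma=\beta^{2Q+1},\quad F=10Q\Gamma,\quad R=100QFH,\quad T=R\left(5Q\Gamma+\tfrac12\right),$$
$$d_t=Q+1+t,\qquad u_t=R^{d_L+d_t},\qquad \gamma=TR^{d_L},\qquad \epsilon=\frac1{4T}.$$
Note that $u_{t+1}=Ru_t$ and that $T$ is even.

For $1\le t\le L$, *level* $t$ consists of the layers $(t-1)H+1,\dots,tH$. A row $i$ in layer $\tau$ of level $t$ has *height* $h_i=tH-\tau$. It also gets a *label* $\lambda_i$. Labels are distinct within a layer. They come from $\{1,\dots,Q\}$ in odd layers and from $\{Q+1,\dots,2Q\}$ in even layers.

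An ordinary row of level $t$ has *offset* $o_i=2u_{t+1}$. The pair row of $\{e,\bar e\}$ has offset $-\sum_{i\text{ ordinary}}A_{ie}o_i$, which by S3 is the same for $e$ and $\bar e$. Thus
$$\sum_iA_{ie}o_i=0\quad\text{for every column }e.\tag{1}$$
We assume that $\sum_ib_io_i=0$ and that $0\le b_i\le U\sum_eA_{ie}$ for all $i$. Otherwise the system has no solution and can be rejected at once.

**Level 0.** There are $d_L$ tasks of demand 1. There are also $d_L$ resources, with costs $R,\ R^2-R,\ \dots,\ R^{d_L}-R^{d_L-1}$.

**Row resources.** A row $i$ of level $t$ has $U\sum_eA_{ie}$ resources, of which $b_i$ are *marked*. An unmarked one costs
$$(\Gamma+\beta^{\lambda_i}+1)u_{t+1}-Fh_iu_t .$$
The cost of a marked one is this number plus $o_i$.

**Tasks, fillers and selectors.** A column $e$ of level $t$ contributes to that level $U$ tasks of demand $d_t$, $U$ resources called *selectors*, and $Uf_e$ *fillers* of cost $Fu_t$. Here $f_e=d_t-1-\sum_iA_{ie}$.

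A *standard bundle* for $e$ consists of one selector of $e$, $f_e$ fillers of level $t$, and $A_{ie}$ resources of each row $i$. Its row resources are either all marked or all unmarked. We set the cost of the selector so that the unmarked standard bundle costs $Tu_t$. By (1), the marked bundle has the same cost.

A standard bundle of level $t$ contains at most one resource of a lower level. If there is one, it belongs to an ordinary row of level $t-1$ and height 0, and we call the selector *odd*. Let $P_t$ be the number of odd selectors of level $t$, and let $m_t$ be the number of tasks of that level.

In units of $u_t$, a row resource of level $t$ costs
$$R(\Gamma+\beta^{\lambda_i}+\delta)-(Fh_i+\delta'),\qquad \delta\in\mathbb Z,\quad|\delta|\le2Q,\quad\delta'\in\{0,2\}.\tag{2}$$
This lies between $R\Gamma$ and $2R\Gamma$.

Consider a set that consists of at most $6Q$ row resources of level $t$, at most $d_t$ fillers of level $t$, and at most one row resource of level $t-1$. In the same units it costs
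$$R\sum(\Gamma+\beta^{\lambda_i}+\delta)+\rho,\qquad|\rho|\le6QFH<R/10,\tag{3}$$
where the sum is over its row resources of level $t$.

*Observation 3:* Measure costs in units of $u_t$, where $t\ge1$.

(a) Resources of level $t$ cost between $F$ and $T$. A set of cost at most $T+1/4$ contains at most one selector of level $t$ and at most $6Q$ row resources of level $t$.

(b) Resources of level $t$ have integer costs, and exactly the odd selectors have odd costs.

(c) A row resource of level $t-1$ costs an integer minus some $\theta\in[0,0.1]$, and $\theta=0$ requires height 0. The cost of a selector of level $t-1$ has fractional part in $[0.4,0.6]$. Every other resource below level $t$ costs less than $0.1$.

*Proof:* A selector costs at least $T-2QR\Gamma-R/10>3QR\Gamma$, whereas $T+1/4<6QR\Gamma$. Together with (2), this gives (a).

For (b), the numbers $R,F,T,\delta'$ are even. The lower-level resource in an unmarked standard bundle costs the odd number $\Gamma+\beta^{\lambda_i}+1$.

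For (c), apply (2) and (3) at level $t-1$ and divide by $R$, noting that $T/R$ has fractional part $1/2$. The remaining resources cost at most $\max\{F/R,\,T/R^2\}<0.1$. ■

The resources of level 0 are the cheapest, so a task of demand $d$ has isolation cost $R^d$. Hence $\gamma I_j=Tu_t$ for every task $j$ of level $t\ge1$.

If $x$ solves the system, form $x_e$ marked and $U-x_e$ unmarked standard bundles for every column $e$. Give the resources of level 0 to the tasks of level 0. This shows that $\mathrm{OPT}\le\gamma$ whenever the system is solvable.

### B. Recovering a Solution from an Allocation

Fix an allocation of value at most $(1+\epsilon)\gamma$. The number of resources equals the total demand, so every resource is used.

A task of level 0 pays at most $(T+1/4)R^{d_L+1}<u_1$. These tasks therefore take exactly the resources of level 0. A task of level $t\ge1$ pays at most $(T+1/4)u_t<Fu_{t+1}$, so it holds nothing from a higher level.

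The main difficulty is that the permitted error $u_t/4$ is large compared with the units of the lower levels. The next lemma shows that no task can make use of it.

*Lemma 4:* Every task of level $t\ge1$ pays exactly $Tu_t$ and holds exactly one selector of level $t$. If this selector is odd, the task holds exactly one lower-level resource, which is a row resource of level $t-1$ with $\theta=0$. Otherwise it holds no lower-level resource.

*Proof:* Define the *weight* of a resource to be its cost, plus a surcharge of $u_t/2$ if it is an odd selector of level $t$. Suppose that task $j$ of level $t$ holds $\ell_j$ lower-level resources and $\pi_j\in\{0,1\}$ odd selectors of level $t$. We claim that, in units of $u_t$,
$$\text{the weight held by }j\text{ is at most }T+\ell_j/2.\tag{4}$$
Surcharges on lower-level selectors contribute at most $d_t/(2R)\le0.05$. There are three cases.

*Case 1: $\ell_j>\pi_j$.* The weight is at most $T+0.25+\pi_j/2+0.05$, so (4) is strict.

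*Case 2: $\ell_j=0$.* The cost is an integer with the parity of $\pi_j$, and hence is at most $T-\pi_j$. So (4) holds, with equality only if $\pi_j=0$ and the cost is $T$.

*Case 3: $\ell_j=\pi_j=1$.* The cost is an odd integer plus the cost of the lower-level resource. We apply Observation 3(c). If this resource is not a row resource of level $t-1$, the cost is at most $T-0.4$, and (4) is strict. Otherwise the cost is at most $T$, and equality in (4) requires cost $T$ and $\theta=0$.

If marks are ignored, the resources of positive level can be partitioned into standard bundles. Since $\sum_ib_io_i=0$, their total weight is $\sum_t(m_tT+P_t/2)u_t$.

The same partition shows that the number of resources below level $t$ exceeds the total demand below level $t$ by exactly $P_t$. Tasks below level $t$ use only such resources, so $\sum_j\ell_j\le P_t$ over the tasks of level $t$.

Multiplying (4) by $u_t$ and summing over all tasks of positive level now forces equality for each of them. In particular, no selector leaves its level. Each level has as many selectors as tasks, and Observation 3(a) completes the proof. ■

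*Lemma 5:* Every task of positive level holds a standard bundle, and the layered system is solvable.

*Proof:* Take a task of level $t$ with a selector of column $e$. We compare its resources with the unmarked standard bundle for $e$. After the selector is removed, the two sets have equal cost, and both have the form (3).

*Labels.* The remainders $\rho$ differ by less than $R$, so the two sums in (3) are equal. The totals of $\delta$ then differ by a multiple of $\beta$. They also differ by at most $14Q^2<\beta$, so they are equal.

Each set has fewer than $\beta$ row resources. By uniqueness of the base-$\beta$ expansion, their row resources of level $t$ have the same multiset of labels. The two sets have equal cardinality, so by Lemma 4 they also contain equally many fillers.

*Heights.* Let $\xi$ and $\xi^0$ be the costs, in units of $u_t$, of the lower-level resources in the actual and standard sets. Both are zero if the selector is not odd. Let $h$ and $h^0$ be the total heights of the row resources of level $t$. Equality of the remainders gives
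$$F(h-h^0)=\xi-\xi^0-\sum\delta',$$
where the sum is over the actual set and lies in $[0,2Q]$. The right side has absolute value less than $F$. Hence $h=h^0$ and $|\xi-\xi^0|\le2Q$.

If lower-level resources are present, both have height 0 and a cost of the form $\Gamma+\beta^\lambda+\delta$. Since $\beta>6Q$, their labels agree, so they belong to the same row.

*Rows.* We show by induction on the layer $\tau$ of $e$ that the task holds $A_{ie}$ resources of each row $i$. By the induction hypothesis and S2, tasks with selectors of earlier layers use up all rows of layers at most $\tau-2$.

Match the row resources of level $t$ in the two sets by label. Each standard resource lies in layer $\tau-1$ or $\tau$. Its partner lies in a layer that has the same parity and is at least $\tau-1$, so the height of the partner is no larger. Since $h=h^0$, partners have equal heights, and hence belong to the same row.

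*Marks.* The offsets of the marked resources held by the task must now sum to zero. All its row resources have positive offsets, except for the single resource of the pair row, whose offset is minus the sum of the others. So either all of them are marked or none is, and the bundle is standard.

Let $x_e$ be the number of marked bundles for column $e$. Counting the marked resources of each row gives $Ax=b$. ■

### C. The Resulting Bound

*Theorem 6:* Assume ETH and fix $0<\alpha\le1$. No deterministic algorithm, given $\epsilon$ and a unit-size instance with all demands at most $\epsilon^{-\alpha}$, finds a $(1+\epsilon)$-approximation in time
$$2^{o(\epsilon^{-1-\alpha}/\log(1/\epsilon))}\,\mathrm{poly}.$$
This holds even if costs are written in unary.

*Proof:* Suppose that such an algorithm exists, and let $c$ be the degree of its polynomial. Fix $w$ and apply Lemma 2 to a formula with $\mu$ clauses. Choose $H=\Theta((\mu\log\mu)^{1/(1+\alpha)})$ and $L=\lceil H^\alpha\rceil$ so that the system can be padded with empty layers to length $HL$.

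Build the instance above. If the formula is satisfiable, then $\mathrm{OPT}\le\gamma$. Otherwise $\mathrm{OPT}>(1+\epsilon)\gamma$, by Lemma 5. The algorithm therefore decides satisfiability.

Since $Q$ is a constant, $2H\le1/\epsilon=O(H)$. For large $\mu$, the largest demand is at most $L+Q+1\le\epsilon^{-\alpha}$. Also, $\epsilon^{-1-\alpha}/\log(1/\epsilon)=O(\mu)$.

There are $U\mu^{O(1)}$ resources, and each costs at most $2^{O(L\log H)}=2^{o(\mu)}$. So the instance can be written in unary in time $2^{3\mu/w+o(\mu)}$. The total running time is $2^{3c\mu/w+o(\mu)}$, which contradicts ETH for a sufficiently large constant $w$. ■

## IV. Structure of Near-Optimal Allocations

We now show that the exponent cannot be pushed higher. The notation of Sections II and III is no longer in use.

Let $k=1/\epsilon$ be a sufficiently large power of two, and put
$$N=k^4,\qquad M=k^7,\qquad K=30k\log k.$$
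The *grid* consists of the numbers $2^e(1+i/k)$ with $e\in\mathbb Z$ and $i\in\{0,\dots,k-1\}$. Round every resource cost up to the grid, and let $n(v)$ be the number of rounded costs that are at most $v$.

Given a guess $\gamma\ge1$, the *budget* $B_j$ is $(1+\epsilon)\gamma I_j$ rounded up to the grid. If $\gamma\ge\mathrm{OPT}$, some allocation respects all budgets under the rounded costs.

Order the tasks by nondecreasing demand, and put $a_j=B_j/D_j$. Both $I_j$ and $I_j/D_j$ are nondecreasing, so
$$B_i\le B_j\quad\text{and}\quad a_i\le(1+\epsilon)a_j\qquad\text{for }i\le j.\tag{5}$$
We only need the grid numbers in $[\epsilon^2,2M^2B_m]$, and $v$ always ranges over these.

A *plan* for a set $J$ of tasks gives each $j\in J$ a multiset of $D_j$ grid numbers, called *slots*. The sum of these slots is the *load* of $j$. Let $G_J(v)$ be the number of slots of size at most $v$ held by $J$. We omit $J$ when it is the set of all tasks.

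*Observation 7:* A plan for all tasks with $G(v)\le n(v)$ for every $v$ yields an allocation in which no task pays more than its load.

*Proof:* Put the $r$th cheapest resource into the $r$th smallest slot, for every $r$. ■

Call task $j$ *heavy* if $D_j\ge K$, and *light* otherwise. Let $y_0$ be the least power of two that is at least $B_1$ and at least the budget of every light task. A *scale* is a power of two in $[y_0,MB_m]$.

For a scale $y$, let $\mathcal U(y)=\{j:B_j\ge2ky\}$. Let $p(y)$ be the first task of $\mathcal U(y)$ that is either its $N$th member or has budget at least $My$. Put $v^*(y)=\min\{\epsilon B_{p(y)},\,2My\}$. If there is no such task, put $p(y)=m+1$ and $v^*(y)=2My$.

In all cases $v^*(y)\ge2y$, and the tasks before $p(y)$ have budgets less than $My$.

The following lemma offers two alternatives at each scale. Either there is a reserve that can absorb rounding errors, or the tasks on the two sides of $p(y)$ interact only weakly.

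*Lemma 8:* If $\gamma\ge\mathrm{OPT}$, there is a plan for all tasks with loads at most $(1+3\epsilon)B_j$ and $G(v)\le n(v)$ for every $v$. Moreover, the scales can be divided into *soft* and *rigid* ones so that the following hold.

(a) If $y$ is soft, then $p(y)\le m$, and $G(v)\le n(v)-N$ for $y/2\le v<y$.

(b) If $y$ is rigid, then $a_j>y/8$ for all $j\ge p(y)$. The tasks before $p(y)$ together hold at most $2kN$ slots larger than $v^*(y)$.

*Proof:* Start from an allocation that respects the budgets, and use its rounded costs as slots. Then $G(v)=n(v)$.

Each scale $y$ with $p=p(y)\le m$ receives $N$ *turns*. If $B_p\ge My$, task $p$ owns all of them. Otherwise the first $N$ members of $\mathcal U(y)$ own one each. A turn raises one slot of size at most $y/2$ to size $y$. Its owner $i$ can use it in one of two ways. In describing them we assume that all loads are at most twice the budgets, which we verify inductively below.

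*Case 1: Task $i$ has a slot of size at most $y/2$.* It raises this slot to $y$.

*Case 2: Task $i$ has no such slot, but some $j\notin\mathcal U(y)$ has a slot $z>\epsilon B_p$.* Then $2y<z\le2B_j<4ky$. Both tasks have budgets above $y_0$, so both are heavy.

List the slots of $j$ as $e_1\le e_2\le\cdots$ and those of $i$ as $f_1\le f_2\le\cdots$. The first $16k+1$ slots lie in the lower half of each list. Hence, for $r\le16k+1$,
$$e_r\le4a_j\le y/4,\qquad y/2<f_r\le4a_i\le\epsilon B_p/2.$$
Define
$$\Delta_r=z+e_1+\dots+e_{r-1}-(f_1+\dots+f_r).$$
We have $y\le\Delta_1<4ky$, and each step decreases $\Delta_r$ by an amount between $y/4$ and $4a_i$. So some $r\le16k$ satisfies $y\le\Delta_r<y+4a_i$.

Exchange $z,e_1,\dots,e_{r-1}$ for $f_1,\dots,f_r$, and then raise $e_r$ to $y$. Both tasks keep their numbers of slots. The load of $j$ does not increase, and the load of $i$ increases by $\Delta_r$.

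In either case, only the load of the owner can grow, and it grows by at most $\min\{4ky,\,y+4a_i\}$.

The scales at which $i$ owns all turns satisfy $y\le B_i/M$. Together they add at most $8kNB_i/M\le\epsilon B_i$ to its load. The scales at which $i$ owns one turn satisfy $B_i/M<y\le\epsilon B_i/2$. Since owners are heavy, together these add at most $\epsilon B_i+4a_i\log M\le2\epsilon B_i$. Thus no load ever exceeds $(1+3\epsilon)B_i$.

Use turns in any order until no unused turn is applicable. Call a scale soft if $N$ of its turns were used, and rigid otherwise. Exchanges leave $G$ unchanged and raises never increase it. A raise at scale $y$ decreases it by one on $[y/2,y)$. This proves (a).

Let $y$ be rigid. If $p=m+1$, every slot is smaller than $2My$, and (b) holds. Otherwise, some owner $i\le p$ has a turn to which neither case applies. All its slots exceed $y/2$, so $a_i>y/4$. By (5), $a_j>y/8$ for all $j\ge p$.

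If $v^*(y)=2My$, no task before $p$ has a larger slot. If $v^*(y)=\epsilon B_p$, no task outside $\mathcal U(y)$ has a larger slot, because Case 2 does not apply. Fewer than $N$ members of $\mathcal U(y)$ precede $p$. Each has load at most $2B_p$, and so holds at most $2k$ larger slots. ■

## V. A Matching Approximation Scheme

The algorithm cuts the list of tasks at rigid scales, solves a mixed integer linear program (MILP) for each piece, and joins the pieces by dynamic programming.

For scales $y'$ and $y\ge2kMy'$, the *segment* from $y'$ to $y$ is $J=\{j:p(y')\le j<p(y)\}$. Its *window* is $W=[2kMy',y/2)$. Note that $p(y')\le p(y)$, since no task before $p(y')$ belongs to $\mathcal U(y)$. The *initial segment* up to $y$ is $J=\{j:j<p(y)\}$, with window $W=[y_0,y/2)$. Segments and windows may be empty.

A *class* consists of all tasks of a segment that have a given budget $B$. It is *protected* if $[\epsilon^2B,2B]\subseteq W$.

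*Observation 9:* If there are $q$ distinct demands, every segment has $O(\min\{q,k\log k\})$ unprotected classes.

*Proof:* Budgets depend only on demands, so there are at most $q$ classes. In a segment that is not initial, the unprotected budgets lie in $[2ky',2k^3My')\cup[y/4,My)$. In an initial segment, fewer than $K$ classes contain light tasks, and the other unprotected budgets lie in $(y_0/2,k^2y_0)\cup[y/4,My)$. Each of these intervals contains $O(k\log k)$ grid numbers. ■

### A. MILP Formulation and Rounding

*Lemma 10:* Given a segment $J$ with window $W$ and an integer function $\psi$ on the grid, there is a procedure that runs in time $2^{O(\min\{q,k\}k\log^5k)}\,\mathrm{poly}$ and has the following properties.

(a) It either fails or returns a plan with loads at most $(1+20\epsilon)B_j$ and $G_J\le\psi$.

(b) It does not fail if some plan has loads at most $(1+13\epsilon)B_j$ and $G_J\le\psi-N\mathbf 1_W$.

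*Proof:* Consider a class with budget $B$ and least demand $D$, and put $h=\min\{k,D\}$. By (5), each of its tasks has $D_j-D\le\epsilon D$. We normalize a plan as in (b) by splitting the slots of each task into three parts.

- The $D_j-D$ smallest slots have size at most $2B/D$. Raise them to the largest grid number that is at most $2B/D$. These *fixed slots* have total size at most $2\epsilon B$.
- The $h$ largest slots form the *head*. Raise each to at least $\epsilon^2B$, which adds at most $\epsilon B$.
- The other $D-h$ slots form the *tail*. Each has size at most $2\epsilon B$. Round their total up to an *allowance* $t\epsilon B$, where $t\in\{0,\dots,2k\}$.

A *configuration* consists of $h$ grid sizes in $[\epsilon^2B,2B]$ and an allowance, with total at most $(1+15\epsilon)B$. We write it as a vector $\kappa$ that lists the multiplicity of each head size, followed by the indicator vector of $t$. The dimension is $d=O(k\log k)$, and a class has $2^{O(k\log k)}$ configurations.

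For each class, let $z_\kappa\ge0$ count its tasks with configuration $\kappa$. Let $Z_t$ be the sum of the $z_\kappa$ with allowance index $t$. Let $x_{t,v}\ge0$, for $v\le2\epsilon B$, be the amount of tail slots of size $v$ held by those tasks. The normalized plan satisfies the program in Fig. 1.

| | Constraint | Range |
|---|---|---|
| C1. | $\sum_tZ_t$ equals the number of tasks in the class | every class |
| C2. | $\sum_vx_{t,v}=(D-h)Z_t$ | every class and $t$ |
| C3. | $\sum_vv\,x_{t,v}\le t\epsilon BZ_t$ | every class and $t$ |
| C4. | the total amount of fixed, head and tail slots of size at most $v$ is at most $\psi(v)-N\mathbf 1_W(v)$ | every $v$ |
| C5. | every $z_\kappa$ is an integer | unprotected classes |

Fig. 1. The MILP for one segment.

Constraints C1–C4 depend on the vector $z$ of a class only through $\sum_\kappa z_\kappa\kappa$. We use this fact both to round the program and to solve it.

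*Rounding a solution.* By Carathéodory's theorem for cones, we can make at most $d$ of the $z_\kappa$ nonzero in each protected class. In every class, give $\lfloor z_\kappa\rfloor$ tasks the head of $\kappa$ and the fractional tail $x_{t,\cdot}/Z_t$, where $t$ is the allowance index of $\kappa$.

At most $d$ tasks remain in a protected class, and none remains in any other class. The remaining tasks of a class share its unused tail amounts equally. Each thus gets a tail of amount $D-h$ and total size at most $(1+15\epsilon)B$. Each also gets a head of $h$ slots of size $\epsilon^2B$. All tasks get their fixed slots.

The new heads increase the left side of C4 by at most $dk$ per class, and only at points $v\in[\epsilon^2B,2B)\subseteq W$. A given $v$ is affected by $O(k\log k)$ classes. The total increase is $O(k^3\log^2k)\le N$, which the reserve covers.

We round the tails as in [14]. Sort each tail by size, cut it into pieces of amount one, and replace each piece by one slot of its largest size. This does not increase any $G_J(v)$. The largest size in a piece is at most the average size in the next piece, so the load grows by at most $2\epsilon B$.

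The final load is at most $(1+15\epsilon)B+\epsilon B+2\epsilon B+2\epsilon B=(1+20\epsilon)B$.

*Solving the program.* We adapt the arguments of [4], [9] to show that the configurations used by an unprotected class have a short description. Among the nonnegative integer vectors $z$ with a given value of $\sum z_\kappa\kappa$, choose one that maximizes $\sum z_\kappa\|\kappa\|_2^2$. Break ties lexicographically.

Suppose that $z$ uses $\sigma$ distinct configurations. If two different subsets of them had the same sum, we could shift one unit from either subset to the other. One of the two shifts would improve $z$. So all subset sums differ, which gives $2^\sigma\le(\sigma k+1)^d$ and $\sigma=O(d\log k)$.

Head sizes are multiples of a common number that is at least $\epsilon^3B/2$. The subsets of a head therefore have fewer than $k^5$ possible pairs of cardinality and total size. Put $g=5\log k$. Among any $g$ distinct sizes in a head, two different subsets have the same pair. Their difference is a nonzero vector $u$ with entries in $\{0,\pm1\}$ such that both $\kappa+u$ and $\kappa-u$ are configurations.

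For every task of the class, divide its distinct head sizes into disjoint groups of $g$, leaving fewer than $g$ over. Choose one vector $u$ for each group. Let $\sigma'$ be the total number of groups.

Suppose that a nonempty signed sum of these vectors were zero. We could apply it to the tasks with either overall sign, keeping $\sum z_\kappa\kappa$ fixed. By strict convexity, one of the two signs would increase the sum of squared norms. So all subset sums of these vectors differ, which gives $2^{\sigma'}\le(2\sigma'+1)^d$ and $\sigma'=O(d\log k)$.

The distinct configurations in use thus have at most $(\sigma+\sigma')g=O(k\log^3k)$ nonzero entries altogether. They can be described with $O(k\log^4k)$ bits.

Enumerate these descriptions for all unprotected classes, and set the other variables $z_\kappa$ of those classes to zero. By Observation 9, there are $2^{O(\min\{q,k\}k\log^5k)}$ choices. Each leaves $r=O(\min\{q,k\}k\log^3k)$ integer variables. An MILP with $r$ integer variables can be solved in time $r^{O(r)}$ times a polynomial in its length [10], [12]. This gives the stated running time. ■

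### B. Joining the Segments

Put $\eta=\epsilon/(16M)$. Call an integer in $[0,n]$ *short* if all its binary digits after the leading $1+\log(1/\eta)$ are zero. Rounding an integer down to a short one loses at most an $\eta$ fraction of it.

A *profile* at scale $y$ is an integer function $\Phi$ on the grid, with $\Phi(v)\le n(v)$, that satisfies the following conditions.

- For $v<\epsilon y$, we have $\Phi(v)=n(v)$.
- For $\epsilon y\le v<v^*(y)$, the number $n(v)-\Phi(v)$ is short.
- For $v\ge v^*(y)$, the number $\sum_{j<p(y)}D_j-\Phi(v)$ lies in $[0,2kN]$. It is zero for $v\ge2My$.

The value $\Phi(v)$ will bound the number of slots of size at most $v$ held by the tasks before $p(y)$.

A profile is free at only $r=O(k\log k)$ grid numbers, with $k^{O(1)}\ln(2n)$ choices at each. Since $(\ln 2n)^r\le2n\cdot r!$, each scale has at most $2^{O(k\log^2k)}n$ profiles.

Build a directed graph whose nodes are the pairs $(y,\Phi)$, together with a source. For $y\ge2kMy'$, join $(y',\Phi')$ to $(y,\Phi)$ if the procedure of Lemma 10 succeeds on the segment from $y'$ to $y$ with $\psi=\Phi-\Phi'$. Join the source to $(y,\Phi)$ if it succeeds on the initial segment up to $y$ with $\psi=\Phi$. A node is *terminal* if $p(y)=m+1$.

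*Lemma 11:* If $\gamma\ge\mathrm{OPT}$, there is a path from the source to a terminal node.

*Proof:* Take the plan of Lemma 8. Let $y_1$ be the first rigid scale, and let $y_{s+1}$ be the first rigid scale that is at least $2kMy_s$. Stop as soon as $p(y_s)=m+1$. These scales exist, because $p(y_s)\le m$ implies $2kMy_s\le MB_m$, and every scale above $B_m$ is rigid.

Let $J_s$ be the segment that ends at $y_s$, let $W_s$ be its window, and put $v_s^*=v^*(y_s)$. Write $G_s$, $G_{\le s}$ and $G_{>s}$ for the slot counts of the corresponding segments. Define $\Phi_s$ as follows.

- For $v<\epsilon y_s$, let $\Phi_s(v)=n(v)$.
- For $\epsilon y_s\le v<v_s^*$, round $G_{>s}(v)$ down to a short integer and subtract it from $n(v)$.
- For $v\ge v_s^*$, let $\Phi_s(v)=G_{\le s}(v)$.

This is a profile, by Lemma 8(b) and because all slots of the tasks before $p(y_s)$ are smaller than $2My_s$. Put $\Phi_0=0$, $v_0^*=0$ and $\psi_s=\Phi_s-\Phi_{s-1}$. It remains to verify the hypothesis of Lemma 10(b) for each segment.

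For $s\ge2$, modify each task $j\in J_s$. First raise its $\lceil\eta D_j\rceil$ smallest slots to at least $v^*_{s-1}$. Then raise all its slots to at least $\epsilon y_{s-1}$.

We have $y_{s-1}D_j<8B_j$ and $v_{s-1}^*\le\min\{\epsilon B_j,\,2My_{s-1}\}$. So the two steps add at most $2\epsilon B_j$ and $8\epsilon B_j$ to the load, which is then at most $(1+13\epsilon)B_j$. Let $G_s'\le G_s$ be the new slot count, with $G'_1=G_1$. We compare it with $\psi_s$ in three ranges.

*Case 1: $v<v^*_{s-1}$.* Here $\Phi_s(v)=n(v)$, since $v^*_{s-1}\le\epsilon y_s$. If $v<\epsilon y_{s-1}$, then $G_s'(v)=0=\psi_s(v)$. Otherwise
$$G_s'(v)\le(1-\eta)G_s(v)\le(1-\eta)G_{>s-1}(v)\le\psi_s(v).$$

*Case 2: $v^*_{s-1}\le v<v^*_s$.* Here
$$\psi_s(v)\ge n(v)-G_{>s}(v)-G_{\le s-1}(v)=G_s(v)+\bigl(n(v)-G(v)\bigr)\ge G'_s(v).$$
This range contains $W_s$. By the choice of $y_s$, every $v\in W_s$ lies in $[y/2,y)$ for a soft scale $y$. There Lemma 8(a) gives $\psi_s(v)\ge G_s'(v)+N$.

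*Case 3: $v\ge v_s^*$.* Here $\psi_s(v)=G_s(v)\ge G_s'(v)$.

Thus $G_s'\le\psi_s-N\mathbf 1_{W_s}$ for every $s$, and the nodes $(y_s,\Phi_s)$ form the required path. ■

### C. Approximation Ratio and Running Time

*Theorem 12:* For unit-size resources, $q$ distinct demands and $0<\epsilon\le1/2$, an allocation of value at most $(1+\epsilon)\mathrm{OPT}$ can be found deterministically in time
$$2^{O(\min\{q,1/\epsilon\}\,\epsilon^{-1}\log^5(1/\epsilon))}\,\mathrm{poly}.$$

*Proof:* On any path from the source to a terminal node, the segments partition the tasks. The functions $\psi$ along the path sum to the last profile, which is at most $n(v)$. By Lemma 10(a) and Observation 7, the plans of the segments give an allocation with
$$C_j\le(1+20\epsilon)B_j\le(1+20\epsilon)(1+\epsilon)^2\gamma I_j.$$

We have $1\le\mathrm{OPT}\le c_{\max}$, where $c_{\max}$ is the largest cost [13, Observation 2]. Try the grid numbers $\gamma\in[1,2c_{\max}]$ in increasing order. By Lemma 11, a path is found for some $\gamma\le(1+\epsilon)\mathrm{OPT}$. The resulting ratio is $1+O(\epsilon)$, and we rescale $\epsilon$ by a constant.

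For each guess, the graph has $2^{O(k\log^2k)}\,\mathrm{poly}$ nodes, and each possible arc requires one call to the procedure of Lemma 10. This gives the stated running time. ■

## VI. Concluding Remarks

For unit-size resources, the ratio $2+O(\epsilon)$ of [13] can be improved to $1+\epsilon$. Under ETH, the best possible running time for doing so is $2^{(1/\epsilon)^{2\pm o(1)}}\,\mathrm{poly}$.

Both bounds rest on the way isolation costs tie budgets to demands. Tasks with about $1/\epsilon$ different demands can carry out one long computation together. Further budgets require larger demands, and these make the exchanges of Lemma 8 possible.

A factor of $O(\log^6(1/\epsilon))$ remains between the two exponents. Our hard instances also use costs that span a very wide range. We leave open how the exponent depends on the ratio of the largest to the smallest cost.

## References

[1] D. Chakrabarty, R. Krishnaswamy, and A. Kumar. The heterogeneous capacitated k-center problem. arXiv:1611.07414, 2016.

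[2] L. Chen, K. Jansen, W. Luo, and G. Zhang. An efficient PTAS for parallel machine scheduling with capacity constraints. In *COCOA*, 2016.

[3] L. Chen, K. Jansen, and G. Zhang. On the optimality of approximation schemes for the classical scheduling problem. In *SODA*, 2014. arXiv:1310.0398.

[4] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.*, 34(5):564–568, 2006.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] D. S. Hochbaum and D. B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: Using the dual approximation approach. *SIAM J. Comput.*, 17(3):539–551, 1988.

[7] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4):512–530, 2001.

[8] K. Jansen. An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761, 2026.

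[9] K. Jansen, K.-M. Klein, and J. Verschae. Closing the gap for makespan scheduling via sparsification techniques. In *ICALP*, 2016. arXiv:1604.07153.

[10] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.*, 12(3):415–440, 1987.

[11] D. Knop, M. Pilipczuk, and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. In *STACS*, 2019.

[12] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8(4):538–548, 1983.

[13] K. Mukherjee, P. Dutta, G. Raravi, T. Balasubramaniam, K. Dasgupta, and A. Singh. Fair resource allocation for heterogeneous tasks. In *IPDPS*, 2015.

[14] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 62(3):461–474, 1993.
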